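\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\sref}[1]{\S~\ref{sec:#1}}
\newcommand{\fref}[1]{Figure~\ref{fig:#1}}
\newenvironment{code}{\begin{list}{}{\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}}{\end{list}}
\newcommand{\kw}[1]{\texttt{#1}}
\newcommand{\s}{\hspace*{3ex}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sspace}{$\langle\text{state space}\rangle$}

\begin{document}
\title{Read-Once Coupling from the Past\\ by a Single Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilson showed that coupling from the past (CFTP) can be carried out without rereading any random coin, provided that the random maps are i.i.d., coalescence is detected in finite time, and a single state can be followed without disturbing the detection. We give a shorter proof of this theorem, including its bounds on time and memory, measured as in his paper by maps generated and objects stored. One cancellation between two equally distributed sequences shows both that the samples are exact and that they are independent. For the running time, we fix the block length once, as the larger of two trial coalescence times, and apply a union bound. If coalescence is detected after $m$ maps on average, then $k$ samples take at most $(2k+4)m$ maps on average, where the original bound was $(4k+4)m$.
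\end{abstract}

\section{Introduction}

Coupling from the past \citep{pw} draws exact samples from the stationary distribution $\pi$ of a Markov chain. It restarts the chain further and further back in time, and each restart must see the same coins as its predecessors. \citet{ro} discovered that this rereading can be avoided. One runs the chain forwards in blocks, and whenever a block is seen to send every state to the same place, one records the state at which that block was \emph{entered}. All records but the first are independent samples from $\pi$.

A proof of Wilson's theorem has to explain why the records have the right distribution. It also has to choose the blocks, knowing nothing in advance about the chain, so that only a constant factor is lost in time. We simplify both parts.

\medskip
\noindent{\bf Main Result:\ }{\it
Suppose that a version of CFTP for the distribution $\pi$ has these properties:
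\begin{enumerate}
\item its random maps are i.i.d.;
\item the number $T$ of maps that must be composed, going forwards, before coalescence is detected is finite with probability $1$;
\item any one state can be followed through the maps with no effect on the detection.
\end{enumerate}
Then the algorithm in \fref{alg}, which never rereads a coin, halts with probability $1$ and outputs $k$ independent samples with distribution exactly $\pi$. On average it generates at most $(2k+4)\,\E[T]$ random maps. It stores one set of states in the representation used by CFTP, two single states, three counters, and a flag.
}
\medskip

These are Wilson's three conditions, in the form in which his proof uses them. The mean $\E[T]$ is the quantity that he calls $T_N$ and takes as the benchmark for the cost of one CFTP sample. Thus the main result is his theorem, with $2k+4$ in place of his $4k+4$.

The idea for correctness fits in a few lines. Start the chain from a state $X$ drawn from $\pi$, and compare the records made from the beginning with those made after the first block. By stationarity the two lists have the same distribution. They are the very same list unless the first block is seen to coalesce, so they have the same distribution on that event too. But on that event, one list is the other with the independent sample $X$ placed in front. A random sequence whose distribution survives this operation is i.i.d.\ with distribution $\pi$.

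This argument needs no reversal of time, no series for $\pi$, no passage to a limit, and no separate proof of independence. For the running time, we dispense with the second simulation that Wilson runs for each block to determine its length. Two trial runs at the start are enough.

We fix the setting in \sref{background} and prove correctness in \sref{proof}. In \sref{earlier} we compare the argument with earlier derivations and say which ideas are borrowed. The bounds on time and memory are proved in \sref{performance}.

\section{Background on coupling from the past}
\label{sec:background}

We recall only what an implementation of CFTP supplies; see \citet{pw} and \citet{primer} for explanations and examples.

There is a measurable state space with a probability distribution $\pi$. A random map has the form $f=\phi(\cdot,U)$, where $\phi$ is a fixed measurable function and $U$ is a batch of coins. The random map \emph{preserves} $\pi$: if $X$ has distribution $\pi$ and is independent of $U$, then $f(X)$ has distribution $\pi$. Condition 1 says that successive batches of coins are i.i.d.

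Coalescence is detected with a data structure Set, which describes a subset of the state space and is initialized to describe all of it. In monotone CFTP, for instance, Set consists of an upper and a lower state. The procedure ApplyRandomMap(Set) reads a new batch $U$ and, as a measurable function of Set and $U$, replaces Set by a superset of its image under $f$. So if Set becomes a singleton, the composition of the maps applied since initialization is constant. The converse is not required. Let $T\geq1$ be the number of calls after which Set is first a singleton. Condition 2 says that $T<\infty$ almost surely.

Condition 3 provides a procedure ApplyRandomMap(Set,\,State), which has the same effect on Set and also replaces State by $f(\text{State})$.

Ordinary CFTP attaches one map to each negative time. For $t=1,2,4,\dots$, or some other fixed increasing sequence, it initializes Set at time $-t$ and updates it until time $0$, stopping as soon as one of these attempts ends in a singleton. (The few versions that store the whole composition and extend it backwards reread nothing, and need no conversion.) We will not use the fact that ordinary CFTP is correct.

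\section{Read-once CFTP with one block length}
\label{sec:proof}

The algorithm is shown in \fref{alg}. It draws two independent copies $T_1,T_2$ of $T$, sets $L=\max(T_1,T_2)$, and cuts all later maps into blocks of length $L$. A block is \emph{flagged} if Set, initialized at the start of the block, is a singleton after some step of the block.

\begin{figure}[htb]
\begin{code}
\item CoalescenceTime()
\item\s Set := \sspace;\quad $t:=0$
\item\s \kw{repeat}\ \ ApplyRandomMap(Set);\ \ $t:=t+1$\ \ \kw{until} Singleton(Set)
\item\s \kw{return} $t$
\item \mbox{}
\item Sample($k$)
\item\s $L$ := max(CoalescenceTime(), CoalescenceTime())
\item\s State := $\langle\text{arbitrary state}\rangle$
\item\s \kw{for} $i:=0$ \kw{to} $k$
\item\s\s \kw{repeat}
\item\s\s\s Entry := State;\quad Set := \sspace;\quad Flag := false
\item\s\s\s \kw{for} $t:=1$ \kw{to} $L$
\item\s\s\s\s ApplyRandomMap(Set,\,State)
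\item\s\s\s\s \kw{if} Singleton(Set) \kw{then} Flag := true
\item\s\s \kw{until} Flag
\item\s\s \kw{if} $i>0$ \kw{then output} Entry
\end{code}
\caption{Read-once CFTP with the block length set by two trial runs. The rule for choosing outputs is Wilson's. Every call to ApplyRandomMap reads new coins.}
\label{fig:alg}
\end{figure}

Condition on $L=t$, where $\Pr[L=t]>0$. Let $g_n$ be the composition of the maps in the $n$th block, regarded as carrying its flag with it. The blocks use new coins, and by condition 3 the flags do not depend on State. Hence:
\begin{enumerate}
\item[(a)] $g_1,g_2,\dots$ are i.i.d., and each preserves $\pi$;
\item[(b)] a flagged $g_n$ is a constant map;
\item[(c)] each $g_n$ is flagged with positive probability.
\end{enumerate}
The probability in (c) is $\Pr[T\leq t]$, which is at least $\Pr[L=t]$. In particular, infinitely many blocks are flagged almost surely, and the algorithm halts.

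For a state $x$, put $x_0=x$ and $x_n=g_n(x_{n-1})$. Let $R(x;g_1,g_2,\dots)$ be the infinite sequence that lists, in order, the states $x_{n-1}$ for which $g_n$ is flagged. Let $Y=(Y_1,Y_2,\dots)$ be this sequence with its first term removed. The algorithm outputs $Y_1,\dots,Y_k$.

\medskip
\noindent{\bf Claim:\ }{\it Whenever (a), (b), and (c) hold, $Y_1,Y_2,\dots$ are i.i.d.\ with distribution $\pi$.}
\medskip

\noindent{\it Proof.}
Let $X$ have distribution $\pi$ and be independent of the blocks. Let $C$ be the event that $g_1$ is flagged, and put
\[
 Z=R(X;g_1,g_2,\dots),\qquad Z'=R(g_1(X);g_2,g_3,\dots).
\]
By (a), $g_1(X)$ has distribution $\pi$ and is independent of $g_2,g_3,\dots$, so $Z$ and $Z'$ have the same distribution. Off the event $C$ they are equal. For any measurable set $B$ of sequences we may therefore cancel the contribution of the complement of $C$ from the two sides of $\Pr[Z\in B]=\Pr[Z'\in B]$. Dividing by $\Pr[C]>0$ leaves
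\begin{equation}\label{eq:cancel}
 \Pr[Z\in B\mid C]=\Pr[Z'\in B\mid C].
\end{equation}

We now read off the two sides. By (b), $Y$ is determined by the first flagged block and its successors, whatever the starting state. Discarding blocks until one is flagged is rejection sampling, so these blocks are distributed as $g_1,g_2,\dots$ given $C$. Thus $Y$ is distributed as $Z'$ given $C$. On $C$ we have $Z=(X,Z')$, and by (b) the sequence $Z'$ is a function of the blocks alone. Given $C$, the state $X$ still has distribution $\pi$ and is still independent of the blocks. So \eqref{eq:cancel} says that for all measurable sets $A_1,\dots,A_k$ of states,
\[
 \pi(A_1)\,\Pr[Y_1\in A_2,\dots,Y_{k-1}\in A_k]=\Pr[Y_1\in A_1,\dots,Y_k\in A_k].
\]
By induction on $k$, the right side is $\pi(A_1)\cdots\pi(A_k)$. \hfill$\square$
\medskip

The outputs are i.i.d.\ with distribution $\pi$ given each possible value of $L$, and hence also unconditionally.

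\section{The cancellation and earlier derivations}
\label{sec:earlier}

\citet{ro} gives two derivations. The first starts from the correctness of ordinary CFTP. It splits the past into one flagged block followed by a geometric number of unflagged ones, checks that the pieces are independent, and generates them in a different order. \citet[\S~1.4.1]{cm} present this route for blocks of a fixed length. The second derivation combines the independence of the outputs with a discrete form of the theorem that Poisson arrivals see time averages \citep{wolff}.

The shortest earlier argument that we know uses a mixture formula due to \citet{br}. It is developed by \citet{hr}, who also explain its relation to the multigamma coupler of \citet{mg}. Write the transition kernel of a block as $p\nu+(1-p)K$, where $p$ is the probability of a flag, $\nu$ is the distribution of the value of a flagged block, and $K$ is the kernel of an unflagged one. Then
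\[
 \pi=\sum_{j\geq0}p(1-p)^j\,\nu K^j .
\]
The quickest way to see this is to iterate $\pi=p\nu+(1-p)\pi K$ and let the remainder tend to $0$. One next computes the distribution of an output, by conditioning on the number of unflagged blocks, and finds the same series. Finally one shows that the block which ends a cycle is independent of that cycle's output, so that successive outputs are independent. Equation \eqref{eq:cancel} replaces these three steps. We never condition a block to be unflagged, or ask how many such blocks precede an output.

The mixture formula takes the blocks as given, and so does not by itself prove the theorem. A block length that is too small or too large can cost more than any constant factor. Wilson's solution gives every block its own random length, the coalescence time of an independent run. One must then check that a composition of random length preserves $\pi$, that it is flagged with probability at least $1/2$, and (by Wald's identity) that the costs add up properly although lengths and flags are correlated. With our choice of $L$, all blocks have the same length, and the only estimate needed is inequality \eqref{eq:max} below.

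Several ingredients are borrowed. The output rule and the idea of timing a block by an independent run are Wilson's, and \citet{pw} already proposed setting a run length from a few observed coalescence times. The stationary state $X$, which appears only in the proof, plays the part of the oracle in \citet[\S~1.3]{primer}. The cancellation is a form of the classical argument that an induced transformation preserves measure \citep{kakutani}; see \citet{bk} for related uses of stationarity with Markov chains. The ratio $t/\Pr[T\leq t]$ that we are about to average is familiar from the restart strategies of \citet{lsz}. What we have not seen elsewhere is the use of the cancellation on the entire output sequence of read-once CFTP, and the bound for the maximum of two trial runs.

\section{Performance of the algorithm}
\label{sec:performance}

\subsection*{Expected running time}

If $L=t$, then one of $T_1,T_2$ equals $t$ and the other is at most $t$. Therefore
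\begin{equation}\label{eq:max}
 \Pr[L=t]\leq 2\,\Pr[T=t]\,\Pr[T\leq t].
\end{equation}
Given $L=t$, each block uses $t$ maps, and each wait for a flag takes $1/\Pr[T\leq t]$ blocks on average. The expected number of maps per flag is thus
\[
 \sum_{t:\ \Pr[L=t]>0}\Pr[L=t]\,\frac{t}{\Pr[T\leq t]}
 \;\leq\;2\sum_t t\,\Pr[T=t]\;=\;2\,\E[T].
\]
The algorithm waits for $k+1$ flags, and the trial runs use another $2\,\E[T]$ maps on average. The total is at most $(2k+4)\,\E[T]$.

{\it Remark:\/} Wilson considers two other ways of charging for the work, and the same computation covers both. If an update of State costs as much as an update of Set, the expected number of updates is at most $(4k+6)\,\E[T]$, against his $(6k+6)\,\E[T]$. If the expensive updates are those just after an initialization of Set, replace the numerator $t$ above by $1$. This shows that there are at most $2k+4$ initializations on average, against his $4k+4$.

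\subsection*{Memory}

The trial runs and the blocks are processed one after another, and can share one copy of Set. Besides this we keep State, Entry, Flag, and the integers $L$, $t$, and $i$. This completes the proof of the main result.

Ordinary CFTP also keeps one copy of Set, two time counters, and a count of samples. A state needs no more room than a set, since it can be stored as a singleton. And since $\Pr[L>t]\leq2\Pr[T>t]$, the expected number of bits in $L$ is at most twice that in $T$.

\subsection*{The benchmark}

Wilson uses the same number $T_N$ for the forward and backward coalescence times. For completeness we recall the standard reason \citep{pw} that $\E[T]$ is a fair benchmark. Suppose that updates of Set respect inclusion. This is the funnelling property, which Wilson observes to hold for the procedures used in practice. Let $T^*$ be the least $t$ for which an attempt started at time $-t$ ends in a singleton. Any attempt started earlier then ends in a singleton too, so $\Pr[T^*\leq t]\leq\Pr[T\leq t]$ and $\E[T^*]\geq\E[T]$. Ordinary CFTP generates at least $T^*$ maps per sample, whatever its starting times. Our expected number of maps is therefore at most $2+4/k$ times that of ordinary CFTP.

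{\it Remark:\/} Although Wilson does not treat this case, a constant factor can be had even when funnelling fails and we know only that ordinary CFTP halts. Say that it makes $W$ updates of Set, with $W<\infty$ almost surely. Define a new rule for updating Set, which proceeds in rounds $j=0,1,2,\dots$. Round $j$ imitates the first $2^j$ updates in the schedule of ordinary CFTP, including its resets to the whole space, but always with new coins. A reset keeps Set a superset of the image, so this rule fits \sref{background} once the position in the schedule is stored as part of Set. The attempts completed in round $j$ are independent, and by the union bound their success probabilities sum to at least $\Pr[W\leq2^j]$. So the round finds no singleton with probability at most $\exp(-\Pr[W\leq2^j])$. As the rounds are independent, $T<\infty$ almost surely for the new rule. Once $2^j\geq8\,\E[W]$, Markov's inequality bounds the failure probability by $e^{-7/8}<1/2$. Summing a geometric series gives $\E[T]=O(\E[W])$, with a larger but still universal constant, and the main result applies.

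\subsection*{Tail distribution of the running time}

Beyond his main result, Wilson shows that with funnelling and a constant cost per map, his running time has exponential tails on the scale $\E[T]$, and a user never gains by aborting and restarting. We do not claim these properties for \fref{alg}, since an unluckily small $L$ slows down every later sample. A user who wants them can keep Wilson's blocks of random length. Those blocks satisfy (a), (b), and (c), so the claim in \sref{proof} proves the correctness of his original algorithm as well.

\section{Summary and open problems}

Wilson's theorem follows from two short observations. The cancellation \eqref{eq:cancel} makes the outputs exact and independent, and the union bound \eqref{eq:max} limits the expected cost of each additional sample to $2\,\E[T]$ maps. We do not know whether a general read-once method with comparable memory can do better than the constant $2$, or whether it can achieve this constant while giving the user no reason to restart.

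\end{document}
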